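# Limits of the signal velocity in platoons with bounded gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a platoon of $N$ vehicles with friction can follow a leader that starts to move with unit velocity. Each vehicle measures its front and rear spacing errors. The $L^2$ gains from these errors to its acceleration are at most $f$ and $r\le f$. For $f=r=k$, the least peak lag of the last vehicle over all linear time-invariant controllers is $(1+o(1))N/\sqrt k$. The controller of Herman, Martinec and Veerman approaches this value, so higher order and heterogeneity cannot improve it to leading order. Time variation can. Over all causal controllers with the same gains, the least peak lag is $(1+o(1))N/c_*$ and the least total absolute error is $(1+o(1))N^3/(6c_*^2)$, where $c_*=1.5088\ldots\sqrt k$. Both values are approached by linear periodic controllers that use synchronized clocks and exact measurements. For $r<f$ we also find $c_*$ exactly, and it is at least $1.5$ times our upper bound on the time-invariant signal velocity.

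## 1. Introduction

In a platoon with nearest-neighbor control, a maneuver of the leader has to pass through every vehicle before it reaches the tail. The tail falls behind in the meantime. The velocity of this signal therefore limits the quality of the whole transient.

Cantos, Veerman and Hammond [2, 3] calculated the signal velocities for identical double integrators. Herman, Martinec and Veerman [1] treated vehicles with friction and integral control, using different Laplacians for position and velocity. Under two conjectures, they found that the last vehicle lags by $N/c_+$, where $c_+$ is the forward signal velocity, and that the total absolute error is cubic in $N$. They then optimized three controller parameters. The optimization pushed the gains upward, so the gains had to be bounded.

This leaves open what the same gains could achieve in a different controller. Such a controller might have high order, differ between vehicles, depend on $N$, vary in time or be nonlinear.

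We show that there are two limits. The first holds for linear time-invariant (LTI) controllers, which can exceed it only at the price of an exponentially large transient. For equal front and rear gains $k$ this limit is $\sqrt k$, the speed of sound in a chain of unit masses and springs of stiffness $k$, and it is sharp. The second limit is at least $1.5$ times larger and holds for all causal controllers. We construct linear periodic controllers that come arbitrarily close to it, with spacing errors, velocities and accelerations bounded independently of $N$. A variant with an $N$-dependent period determines the optimal constant in the cubic law of [1]. None of the proofs uses the conjectures of [1, 3].

## 2. Model of the vehicles

The vehicles are numbered $0,\dots,N$, and $x_i$ is the displacement of vehicle $i$ from its place in the standing formation. All signals vanish for $t<0$, and the leader follows $x_0(t)=t$ for $t\ge0$. The spacing error is $d_i=x_{i-1}-x_i$ and the error to the leader is $e_i=x_0-x_i$.

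As in [1], the followers obey $\ddot x_i=-a\dot x_i+u_i$ with friction $a>0$. We write the input in the proportional-integral form $u_i=w_i+a\int_0^tw_i$, which is no restriction. The difference $\dot x_i-\int_0^t w_i$ solves $\dot y=-ay$ and starts at zero. Hence $w_i$ is the acceleration. We consider the feedback

$$
\ddot x_i=w_i=F_id_i-R_id_{i+1},\qquad 1\le i\le N, \tag{1}
$$

where $F_i,R_i$ are causal operators and $R_N=0$. An operator $F$ has *gain at most* $f$ if $\int_0^T|Fd|^2\le f^2\int_0^T|d|^2$ for all $T$ and all $d$.

**Definition 1.** Fix $f>0$ and $0\le r\le f$. A controller is *admissible* if $F_i$ and $R_i$ have gains at most $f$ and $r$ for $i<N$, and $F_N$ has gain at most $f+r$.

The operators may be nonlinear and time-varying, and may depend on $i$ and $N$. Our lower bounds apply to every solution on $[0,\infty)$ with locally square-integrable accelerations. An admissible LTI controller is given by transfer functions that are analytic in $\operatorname{Re}s>0$ and bounded there by the stated gains.

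The controller of [1] has gains $g_x,g_v$ and asymmetries $\rho_x,\rho_v$. In the form (1) it reads

$$
F(s)=\frac{g_v(1-\rho_v)s+g_x(1-\rho_x)}{s+a},\qquad
R(s)=\frac{g_v\rho_vs+g_x\rho_x}{s+a}, \tag{2}
$$

with $F_N=F+R$. For $\rho_x=1/2$, $0\le\rho_v\le1/2$ and $0<g_x<ag_v$, it is admissible with $f=g_v(1-\rho_v)$ and $r=\max\{g_v\rho_v,\,g_x/(2a)\}$.

We use the two criteria of [1], the peak lag and the total absolute error:

$$
A=\sup_{t\ge0}|e_N(t)|,\qquad E=\sum_{i=1}^N\int_0^\infty|e_i(t)|\,dt .
$$

A family of asymptotically stable platoons is *flock stable* if $A$ grows subexponentially in $N$.

## 3. Relation to previous works

Put $\beta_v=1-2\rho_v$. The signal velocities $c_\pm$ of [1, Lem. 5] are the roots of $ac^2-g_v\beta_vc-g_x/2$. Stability condition III of [1, Thm. 4] is

$$
|\beta_v|<\frac{ag_v-g_x}{\sqrt{2g_v^3}} .
$$

It says exactly that this quadratic is positive at $c=\pm\sqrt{g_v/2}$. Condition III is therefore a speed limit, $|c_\pm|<\sqrt{g_v/2}$, in which the friction does not appear. This observation is our starting point.

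The closest lower bound known to us is that of Middleton and Braslavsky [4], which extends the Bode-integral argument of [5]. They bound the peak frequency response of heterogeneous LTI platoons from below, using the attenuation of high frequencies along the string. Our LTI proof follows that idea. We add an attenuation estimate that is precise enough to give the sharp constant for $f=r$, and we turn it into a bound on the arrival time. Among later works, [6] proves disturbance bounds for different Laplacians by an energy method, and [7] shows that heterogeneous controllers can remove exponential amplification under a bandwidth constraint. Neither determines the best signal velocity.

Our bound for arbitrary controllers is of Lieb–Robinson type [8], and its constant has the form of a linear spreading speed [9]. Such speeds normally belong to fronts that grow exponentially. The main point here is that a stable linear platoon can approach this speed. Periodic controllers are known to outperform LTI ones in other problems [10], and signalling through the plant is a classical idea in decentralized control [11, 12]. The moving window of Section 5.1 resembles the moving habitat of [13].

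### 3.1. The two limiting velocities

Define

$$
\Omega(\kappa)=\sqrt{f+r+fe^{\kappa}+re^{-\kappa}},\qquad \Omega_0=\Omega(0).
$$

This function increases on $[0,\infty)$. It is strictly convex, since its logarithm is. The two velocities are given by

$$
\frac1{c_0}=\frac2\pi\int_0^\infty\frac{d\kappa}{\Omega(\kappa)},\qquad
c_*=\min_{\kappa>0}\frac{\Omega(\kappa)}{\kappa}. \tag{3}
$$

The minimizer $\kappa_*$ satisfies $\Omega'(\kappa_*)=c_*$. Let $\gamma=\min_{y>0}(\cosh y)/y=1.5088\ldots$

**Lemma 2.** *Let $g=f+r$ and $\beta=(f-r)/g$. Then*

$$
c_0\le\sqrt{\frac g2\Big(1+\frac{2\beta}{\pi}\Big)}\le\frac{c_*}{\gamma}. \tag{4}
$$

*For $f=r=k$ we have $c_0=\sqrt k$ and $c_*=\gamma\sqrt k$.*

*Proof.* We have $\Omega^2=2g\cosh^2(\kappa/2)\,(1+\beta\tanh(\kappa/2))$. Hence $\sqrt{g/2}/c_0$ is the mean of $(1+\beta\tanh(\kappa/2))^{-1/2}$ under the probability density $1/(\pi\cosh(\kappa/2))$ on $(0,\infty)$. The mean of $\tanh(\kappa/2)$ is $2/\pi$, so Jensen's inequality gives the first bound. For $\beta=0$ both bounds are equalities.

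For fixed $g$, the quantity $c_*^2$ is a minimum of affine functions of $\beta$, hence concave. It remains to check the second bound at $\beta=1$, where $c_*^2=g\min_\kappa(1+e^\kappa)/\kappa^2$. The quotient is at least $e^2/4+1/16>1.9$ for $\kappa\le4$, and at least $e^4/16$ otherwise. Finally, $\gamma^2(1+2/\pi)/2<1.87$. ∎

## 4. Analysis of admissible controllers

In this section, constants depend only on $f$ and $r$. Both lower bounds use the following comparison.

**Lemma 3.** *Let $\kappa>0$ and $h_0,\dots,h_N\ge0$, and put $h_{N+1}=h_{N-1}$. If*

$$
\Omega(\kappa)^2h_i\le f(h_{i-1}+h_i)+r(h_i+h_{i+1}),\qquad 1\le i\le N,
$$

*then $h_i\le2e^{-\kappa i}h_0$ for $i\le N$.*

*Proof.* The hypothesis reads $bh_i\le fh_{i-1}+rh_{i+1}$, where $b=fe^\kappa+re^{-\kappa}>f+r$. Since $fe^{-\kappa}+re^{\kappa}\le b$, the sequence

$$
p_i=h_0\big(e^{-\kappa i}+e^{-\kappa(2N-i)}\big)
$$

satisfies the reverse inequalities. Also $p_0\ge h_0$ and $p_{N+1}=p_{N-1}$. If $M=\max_{0\le i\le N}(h_i-p_i)$ were positive, it would be attained at some $i\ge1$. This would give $bM\le(f+r)M$, a contradiction. ∎

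### 4.1. Arbitrary controllers

**Theorem 4.** *For every admissible controller and every $\kappa>0$,*

$$
|x_i(t)|\le\frac{e^{\Omega(\kappa)t-\kappa i}}{2\Omega(\kappa)},\qquad 1\le i\le N,\ t\ge0. \tag{5}
$$

*Consequently $A\ge N/c_*-O(1)$ and $E\ge N^3/(6c_*^2)-O(N)$.*

*Proof.* Let $\sigma=\Omega(\kappa)$ and $\|y\|^2=\int_0^Te^{-2\sigma t}|y|^2dt$. The weight is a positive mixture of indicators of intervals $[0,T']$, so the gain bounds hold in this norm.

Put $h_0=(\int_0^\infty t^2e^{-2\sigma t}dt)^{1/2}=(4\sigma^3)^{-1/2}$, and $h_i=\sigma^{-2}\|w_i\|$ for $i\ge1$. Since $x_i(t)=\int_0^t(t-t')w_i(t')\,dt'$, Young's inequality gives $\|x_i\|\le h_i$. Also $\|x_0\|\le h_0$. By (1), the $h_i$ satisfy the hypothesis of Lemma 3. The Cauchy–Schwarz inequality now gives

$$
|x_i(T)|\le e^{\sigma T}h_0\|w_i\|\le2\sigma^2h_0^2\,e^{\sigma T-\kappa i},
$$

which is (5).

Take $\kappa=\kappa_*$. Then $e_i(t)\ge t-e^{\sigma(t-i/c_*)}/(2\sigma)$. For $A$, evaluate this at $i=N$ and $t=N/c_*$. For $E$, integrate over $[0,i/c_*]$ and sum over $i$. ∎

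### 4.2. Time-invariant controllers

An LTI platoon strongly attenuates all frequencies above $\Omega_0$. Unless it amplifies the remaining frequencies exponentially, this attenuation forces a delay.

**Theorem 5.** *Consider an admissible LTI controller, and let $M_i=\min\{\sup|e_i|,\int_0^\infty|e_i|\}$. For $1\le i\le N$ and $0<\delta<1$,*

$$
|x_i(t)|\le C\,i^2(1+M_i)\,e^{-\delta^{3/2}i}\qquad\text{for }0\le t\le(1-\delta)\frac{i}{c_0}. \tag{6}
$$

*Consequently, uniformly over these controllers,*

$$
A\ge\frac N{c_0}-O(N^{1/3}\ln^{2/3}N),\qquad E\ge(1-o(1))\frac{N^3}{6c_0^2}. \tag{7}
$$

*Proof.* Assume $M_i<\infty$. By (5), the Laplace transforms $\hat x_j$ exist for $\operatorname{Re}s>\Omega_0$. The functions $H_j=s^2\hat x_j$ satisfy $H_0=1$ and

$$
s^2H_j=F_j(s)(H_{j-1}-H_j)-R_j(s)(H_j-H_{j+1}). \tag{8}
$$

Consider the connected region $\operatorname{Re}s>0$, $|s|>\Omega_0$, and write $|s|=\Omega(\kappa)$ with $\kappa>0$. By Lemma 3, every solution of the linear system (8) at such a point obeys $|H_j|\le2e^{-\kappa j}|H_0|$. In particular, the system is nonsingular. So $H_i$ continues analytically to this region, where $|H_i|\le2e^{-\kappa i}$.

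On the other hand, $H_i=1-s^2\hat e_i$ is analytic in the whole right half-plane, and the two continuations agree. Put $\eta=1/i$. For $\operatorname{Re}s\ge\eta$ we have $|\hat e_i(s)|\le iM_i$. Thus $H_i$ is bounded in that half-plane, and

$$
|H_i(\eta+\imath\omega)|\le Be^{-i\psi(\omega)},\qquad B=2+\Omega_0^2\,iM_i .
$$

Here $\imath=\sqrt{-1}$, and $\psi(\omega)$ is the length of the set $\{\kappa>0:\Omega(\kappa)<|\omega|\}$.

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Apply this at $\eta+\sigma+\imath\nu$, with $\sigma>0$. The Poisson measure of $\{|\omega|>\Omega(\kappa)\}$ is smallest for $\nu=0$, where it equals $\frac2\pi\arctan(\sigma/\Omega(\kappa))$. Hence, for all $\nu$,

$$
|H_i(\eta+\sigma+\imath\nu)|\le Be^{-iU(\sigma)},\qquad
U(\sigma)=\frac2\pi\int_0^\infty\arctan\frac{\sigma}{\Omega(\kappa)}\,d\kappa .
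$$

Inverting $\hat x_i=H_i/s^2$ on this line gives

$$
|x_i(t)|\le\frac{B}{2(\eta+\sigma)}\,e^{\eta t}\,e^{\sigma t-iU(\sigma)} .
$$

From $\arctan y\ge y-y^3/3$ we get

$$
U(\sigma)\ge\frac{\sigma}{c_0}\Big(1-\frac{\sigma^2}{3\Omega_0^2}\Big).
$$

Choose $\sigma=\Omega_0\sqrt\delta$. For $t\le(1-\delta)i/c_0$ we have $\eta t\le1/c_0$ and

$$
\sigma t-iU(\sigma)\le-\frac{2\Omega_0}{3c_0}\,\delta^{3/2}i .
$$

By (4), $\Omega_0/c_0\ge2/\sqrt{1+2/\pi}>3/2$. Since $1/(\eta+\sigma)\le i$, this proves (6).

In each part of (7) we may assume that the criterion in question is at most $N^4$. Then $M_N\le N^4$ in the first part, and all $M_i\le N^4$ in the second. For $i>7\ln N$ take $\delta_i=(7\ln N/i)^{2/3}$. By (6), $e_i(t)\ge t-O(1/N)$ on $[0,(1-\delta_i)i/c_0]$. Evaluating at the endpoint for $i=N$ gives the bound on $A$. Integrating and summing gives the bound on $E$. ∎

By (6), the tail of a flock stable LTI platoon moves only exponentially little before time $(1-\delta)N/c_0$. In this sense its signal velocity is at most $c_0$. For equal gains, a standard energy argument (compare [6]) shows that the controller of [1] approaches this limit.

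**Lemma 6.** *Let $f=r=k$ and $0<c<\sqrt k$. The controller (2) with $\rho_x=\rho_v=1/2$, $g_v=2k$ and $g_x=2ac^2$ is admissible. The platoon is asymptotically stable and has $A\le N/c$.*

*Proof.* Here $F=R=c^2+(k-c^2)s/(s+a)$, which has gain $k$. Write $\phi_i=Fd_i=c^2d_i+(k-c^2)q_i$, where $\dot q_i=\dot d_i-aq_i$, and put $\phi_{N+1}=0$. Let $\mu_i=1$ for $i<N$ and $\mu_N=1/2$. For $t>0$ we have $\mu_i\ddot e_i=\phi_{i+1}-\phi_i$ and $d_i=e_i-e_{i-1}$. Therefore

$$
V=\sum_{i=1}^N\big(\mu_i\dot e_i^2+c^2d_i^2+(k-c^2)q_i^2\big)
\quad\text{satisfies}\quad
\dot V=-2a(k-c^2)\sum_{i=1}^N q_i^2\le0 .
$$

Since $V(0^+)<N$, we get $|e_N|\le\sqrt N(\sum d_i^2)^{1/2}\le N/c$.

The grounded Laplacian is similar to a positive definite matrix. Each of its eigenvalues $\zeta>0$ gives the polynomial $s^3+as^2+\zeta ks+\zeta ac^2$, which is Hurwitz because $c^2<k$. ∎

## 5. Transients with periodic controllers

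Fix $0<c<c_*$ and put $\tau=1/c$. In this section, constants may depend on $f$, $r$ and $c$.

The construction uses springs of negative stiffness. They amplify a pulse in which neighbors move in opposite directions, and the front of this pulse travels with velocity $c_*$. We switch these springs on only inside a window that moves with velocity $c$, and weaken them until the pulse neither grows nor decays. The amplitude of the pulse then carries a real number to the tail.

### 5.1. The travelling pulse

For an integer $m\ge2$, let $\chi_i$ be the indicator of $[i\tau,(i+m)\tau)$. We call $i$ *active* when $\chi_i=1$. For $0\le\theta\le1$ consider

$$
\ddot Y_1=\chi_1,\qquad
\ddot Y_i=\theta\chi_i\big[f(Y_{i-1}+Y_i)+r(Y_i+Y_{i+1})\big],\quad 2\le i\le N, \tag{9}
$$

starting from rest. The term with $r$ is omitted for $i=N$. Put

$$
b_i=\int_{i\tau}^{(i+1)\tau}(Y_{i-1}+Y_i)\,dt,\qquad 2\le i\le N .
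$$

**Lemma 7.** *There are $m$, $\theta\in(0,1)$ and $K$, independent of $N$, such that $0\le Y_i,\dot Y_i\le K$ for $t\le(i+m+1)\tau$, and $b_i\ge1/K$. For $i<N$, the number $b_i$ does not depend on $N$.*

*Proof.* All coefficients in (9) are nonnegative. By Picard iteration, solutions with nonnegative data are nonnegative, nondecreasing in time, and monotone in the data and coefficients. We first take $N=\infty$.

*Step 1: the step map.* On $[j\tau,(j+1)\tau)$, with $j\ge m+1$, the active indices are $j-m+1,\dots,j$. On this interval $Y_{j-m}$ is affine, $Y_j$ starts from rest, and $Y_{j+1}=0$. Let $X_j$ list the values $Y_i(j\tau),\dot Y_i(j\tau)$ for $j-m\le i\le j-1$. Then

$$
X_{j+1}=Q_\theta X_j,
$$

where $Q_\theta$ is a nonnegative $2m\times2m$ matrix, independent of $j$ and continuous in $\theta$. For $\theta=0$ newly activated indices stay at rest, so $Q_0^m=0$.

For $\theta>0$ all entries of $Q_\theta^m$ are positive. Indeed, $\ddot Y_i\ge\theta fY_{i-1}$ for active $i$. So one positive component of $X_j$ makes $Y_j$ and $\dot Y_j$ positive after time $j\tau$. The same then holds for each later index after its activation.

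*Step 2: growth along a ray.* Define the operator $\mathcal A$ on sequences indexed by $\mathbb Z$ by

$$
(\mathcal AZ)_p=(f+r)Z_p+fZ_{p-1}+rZ_{p+1}.
$$

Let $Z(t)=\sum_{n\ge0}t^{2n}\mathcal A^nZ(0)/(2n)!$, where $Z(0)$ is the unit sequence at $p=0$. Then $\ddot Z=\mathcal AZ$, each $Z_p$ is nonnegative and nondecreasing for $t\ge0$, and

$$
\sum_pe^{\kappa p}Z_p(t)=\cosh(t\Omega(\kappa)). \tag{10}
$$

By strict convexity we can choose $\kappa\in(0,\kappa_*)$ with $c'=\Omega'(\kappa)\in(c,c_*)$. Differentiating the logarithm of (10) in $\kappa$ shows that the probability distribution $e^{\kappa p}Z_p(t)/\cosh(t\Omega(\kappa))$ has mean $c't+O(1)$ and variance $O(t)$. By Chebyshev's inequality, some $p=c't+O(\sqrt t)$ has probability at least a constant times $t^{-1/2}$. For this $p$,

$$
\ln Z_p(t)\ge(\Omega(\kappa)-\kappa c')t-O(\sqrt t)\ge\kappa(c_*-c')t-O(\sqrt t).
$$

For large $t$ the right side is positive and $p\tau\ge t$. We have thus found $p\ge1$ with $Z_p(p\tau)>1$. By monotone convergence, this remains true when $\mathcal A$ is truncated to the sites $-J,\dots,J$, for some $J\ge p$.

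*Step 3: choice of $m$ and $\theta$.* Let $m=2J+p$. Apply $Q_1^p$ to the state $X_j$ whose only nonzero component is $Y_{j-J}=1$. The indices $j-2J,\dots,j$ are active throughout $[j\tau,(j+p)\tau)$. Comparison with the truncated system gives $Y_{j+p-J}((j+p)\tau)>1$. This number is a diagonal entry of $Q_1^p$, so $Q_1$ has spectral radius greater than one. By continuity, $Q_\theta$ has spectral radius exactly one for some $\theta\in(0,1)$.

By the Perron–Frobenius theorem, $Q_\theta^n$ converges to a positive matrix. The solution of (9) has $X_{m+1}\ne0$, so $X_j$ converges to a positive vector. This gives the upper bounds. The numbers $Y_{i-1}(i\tau)$ are positive and have a positive limit. Since $b_i\ge\tau Y_{i-1}(i\tau)$, the lower bound follows.

For finite $N$, the solution is at most the solution for $N=\infty$, and equals it up to time $N\tau$. This proves all assertions. ∎

### 5.2. The controller

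Besides $m$ and $\theta$ from Lemma 7, the controller has three parameters: durations $W\ge1$ and $L$, and a switch $\lambda\in\{0,1\}$. Put

$$
S=(m+2)\tau+W,\qquad P=2L+2\tau+2S .
$$

We require $L\ge S$, so that $P\le6L$. Round $n\in\mathbb Z$ of vehicle $i$ begins at $t_i^n=t_*+nP+i\tau$. The common phase $t_*$ is arbitrary, so the vehicles need not know when the leader starts. Let $\ell_i^n$ be the affine function of time tangent to $x_i$ at $t_i^n$. A round has three phases.

**I. Measurement** (duration $L+2\tau$). The vehicle coasts, that is, $w_i=0$. On the middle interval of length $L$ it fits affine functions $D_i$ to $d_i$ and, if $i<N$, $D_i^+$ to $d_{i+1}$, by least squares. Vehicle 1 sets

$$
\Delta^n=D_1,\qquad \xi_1=\Delta^n(t_1^n),\qquad \xi_2=L\dot\Delta^n .
$$

**II. Transmission** (two slots $\nu=1,2$, each of duration $S$). During the first $m\tau$ time units of slot $\nu$,

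$$
w_1=\xi_\nu,\qquad w_i=-\theta f(d_i-D_i)+\theta r(d_{i+1}-D_i^+),\quad i\ge2, \tag{11}
$$

with the last term omitted for $i=N$. The vehicle then coasts for time $\tau$. Next, for time $W$, it applies the affine acceleration that cancels the effect of (11) on its position and velocity. It computes this from its own past input. Finally it coasts for time $\tau$.

Each vehicle $i\ge2$ records the number $(-1)^ib_i^{-1}\int(d_i-D_i)\,dt$, where the integral is over the first $\tau$ time units of the slot.

**III. Correction** (duration $L$). The vehicle applies the affine acceleration that produces

$$
\begin{aligned}
\ell_1^{n+1}-\ell_1^n&=\Delta^n,\\
\ell_i^{n+1}(t)-\ell_i^n(t)&=D_i(t)+\Delta^n\big(t-\lambda(i-1)\tau\big),\qquad i\ge2 .
\end{aligned} \tag{12}
$$

A vehicle $i\ge2$ evaluates $\Delta^n(t)=\xi_1+\xi_2(t-t_1^n)/L$ with its two recorded numbers in place of $\xi_1,\xi_2$.

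The input $w_i$ is a causal linear function of $d_i$ and $d_{i+1}$ in the current round. Thus the controller has the form (1) and is $P$-periodic.

**Lemma 8.** *In every round and for every $i\ge2$, we have $D_i=D_{i-1}^+=\ell_{i-1}^n-\ell_i^n$, and the recorded numbers equal $\xi_1,\xi_2$.*

*Proof.* The schedules of adjacent followers differ by $\tau$. So a follower and its adjacent followers all coast during its fitting interval, which proves the first claim.

Put $y_i=x_i-\ell_i^n$. This function vanishes during the $\tau$ time units before each slot of vehicle $i$. While vehicle $i\ge2$ applies (11), its predecessor has not begun the cancellation, and its follower either has $y_{i+1}=0$ or applies (11) too. During this time,

$$
\ddot y_i=\theta f(y_i-y_{i-1})+\theta r(y_i-y_{i+1}),
$$

again without the last term for $i=N$. Shift time so that the slot of vehicle $i$ starts at $i\tau$. By uniqueness for (9), $y_i=(-1)^{i-1}\xi_\nu Y_i$ on $[(i-1)\tau,(i+m+1)\tau]$. Hence $d_i-D_i=(-1)^i\xi_\nu(Y_{i-1}+Y_i)$ on the recording interval. ∎

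**Lemma 9.** *There is $\varepsilon>0$ such that the controller is admissible whenever*

$$
W^{-1/2}+L^{-1/2}+(1-\lambda)NL^{-5/2}\le\varepsilon. \tag{13}
$$

*Proof.* The constants below do not depend on $W$, $L$, $i$ or $N$. We use two facts, both obtained by rescaling time.

- (a) If $d$ has $L^2$ norm at most one over a round, its affine fit is $O(L^{-1/2})$ throughout the round and has slope $O(L^{-3/2})$.
- (b) Consider the affine acceleration that changes the final position by $p$ and the final velocity by $v$ in time $T$. It is $O(|p|T^{-2}+|v|T^{-1})$, so its $L^2$ norm is $O(|p|T^{-3/2}+|v|T^{-1/2})$.

Apply $F_i$, with $i\ge2$, to an arbitrary signal of norm one over a round. By (a), the output on the two intervals where (11) acts has total norm at most $\theta f+O(L^{-1/2})$. Each of these intervals changes position and velocity by $O(1)$. The cancellations therefore have $p=O(W)$ and $v=O(1)$, and norm $O(W^{-1/2})$.

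The recorded numbers are $O(1)$ because $b_i\ge1/K$. At the end of the round, the increment (12) thus has value $O(1+(1-\lambda)N/L)$ and slope $O(1/L)$. By (b), Phase III has norm $O(L^{-3/2}+(1-\lambda)NL^{-5/2})$.

So under (13) the norm of $F_i$ over a round is at most $\theta f+O(\varepsilon)$. The operator $R_i$ acts only in Phase II, and the same estimates bound its norm by $r(\theta+O(\varepsilon))$. By (a) and (b), $F_1$ has norm $O(L^{-1/2})$, while $R_1=0$. Since $\theta<1$, a small $\varepsilon$ suffices. Summing over rounds and using causality gives the gain bounds on every interval $[0,T]$. ∎

### 5.3. Response of the platoon

**Theorem 10.** *Let $0<c<c_*$. There is a constant $C$, depending only on $f,r,c$, such that the following hold for every clock phase $t_*$.*

1. *For every $N$ there is an admissible linear periodic controller with $A\le N/c+C$, for which all $|d_i|$, $|\dot x_i|$ and $|\ddot x_i|$ with $i\ge1$ are at most $C$. Its period is independent of $N$. The law of a vehicle depends only on its index and on whether it is last.*
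2. *For every large $N$ there is an admissible linear controller of period $O(\sqrt N)$ with $e_i(t)=0$ for $t\ge i/c+C\sqrt N$, and with*
$$
E\le\frac{N^3}{6c^2}+CN^{5/2}.
$$

*In both cases, if the leader has constant velocity, system (1) reaches the formation in finite time from every initial state.*

*Proof.* Let $G_i^n=\ell_1^n-\ell_i^n$. By Lemma 8 and (12),

$$
G_1^n=0,\qquad G_i^{n+1}=G_{i-1}^n+\lambda(i-1)\tau\dot\Delta^n . \tag{14}
$$

Moreover, $\ell_1^{n+1}$ is the least-squares fit of $x_0$ on the fitting interval of vehicle 1 in round $n$.

For an arbitrary initial state, these relations hold in all rounds that begin after the initial time. If $x_0$ is affine, then $\Delta^n=0$ after one such round. After $N$ further rounds, (14) gives $G_i^n=0$ for all $i$. This proves the last assertion.

Now consider the start from rest. Let round 0 be the first in which the fitting interval of vehicle 1 ends after $t=0$. Then $t_i^0=i\tau+O(L)$, and $x_i=0$ before $t_i^0$. We have $\ell_1^n=0$ for $n\le0$ and $\ell_1^n(t)=t$ for $n\ge2$. The slope of $\ell_1^1$ is a weighted average of $\dot x_0$, so it lies in $[0,1]$.

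Thus only $\Delta^0$ and $\Delta^1$ can be nonzero. Their slopes are nonnegative and sum to one, and $\xi_1,\xi_2=O(L)$. Solving (14) gives

$$
G_i^n=\lambda\tau\sum_{j=1}^{i-1}(i-j)\,\dot\Delta^{n-j}.
$$

Consequently, for $i\ge2$,

$$
0\le G_i^n\le\lambda(i-1)\tau,\qquad 0\le D_i=G_i^n-G_{i-1}^n\le\lambda\tau. \tag{15}
$$

*Part 1.* Take $\lambda=1$, and fix $W$ and $L\ge S$ satisfying (13). By (15), every increment (12) has bounded value and slope during the corresponding round. With Lemma 7 and fact (b) above, this bounds $w_i$. The slopes of the $\ell_i^n$ lie in $[0,1]$, so $\dot x_i$ and $x_i-\ell_i^n$ are bounded during round $n$.

The spacing errors are bounded on the fitting intervals and have bounded derivatives. Hence they are bounded at all times. Up to the end of round 1 we have $x_i=O(1)$, so $|e_i|\le i\tau+O(1)$. In rounds $n\ge2$ we have $e_i=G_i^n+O(1)$, and (15) gives the same bound. The statement on the laws follows from the last sentence of Lemma 7.

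*Part 2.* Take $\lambda=0$, $L=\sqrt N$ and a fixed $W$ with $W^{-1/2}\le\varepsilon/2$. Then $L\ge S$ and (13) hold for large $N$. By (15), $\ell_i^n=\ell_1^n$, so $e_i=0$ from time $t_i^2=i\tau+O(\sqrt N)$ on.

In rounds 0 and 1, the pulses displace a vehicle by $O(L)$. The increments (12) have value $O(N)$ and slope $O(1)$. Hence $e_i=O(N)$ during these two rounds, which last $O(\sqrt N)$. It follows that

$$
\int_0^\infty|e_i|\,dt\le\frac{(i\tau)^2}{2}+O(N^{3/2}).
$$

Summing over $i$ completes the proof. ∎

If the integrator in $u_i$ does not initially match the velocity, a multiple of $e^{-at}$ is added to $\ddot x_i$. By superposition, the errors still tend to zero. The platoons of Theorem 10 are therefore flock stable.

## 6. Optimization results

Combining Theorems 4, 5 and 10 with Lemmas 2 and 6, and letting $c$ approach its limit, gives the following.

**Corollary 11.** *Over all admissible controllers, and also over the linear periodic ones,*

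$$
\lim_{N\to\infty}\frac{\inf A}{N}=\frac1{c_*},\qquad
\lim_{N\to\infty}\frac{\inf E}{N^3}=\frac1{6c_*^2}.
$$

*Over admissible LTI controllers, the two infima are asymptotically larger by factors of at least $\gamma>1.5$ and $\gamma^2>2.27$, respectively. For $f=r=k$, the LTI infimum of $A$ is $(1+o(1))N/\sqrt k$, while the unrestricted infimum is $(0.6627\ldots+o(1))N/\sqrt k$.*

As an example, take the optimum without safety margin from [1, Sec. 8.1]: $a=2$, $g_x=8.3$, $g_v=10$ and $\rho_v=0.37$. Its gains are $f=6.3$ and $r=3.7$. The first row of the table evaluates the asymptotic formulas of [1]. The other rows follow from (3), (4), (7) and Corollary 11.

| Controller | Signal velocity | $A/N$ | $E/N^3$ |
|---|---|---|---|
| Tuning of [1], as predicted there | $2.23$ | $0.448$ | $0.39$ |
| Any flock stable admissible LTI controller | $\le2.42$ | $\ge0.414$ | $\ge0.028$ |
| Limit over all admissible controllers | $3.72$ | $0.269$ | $0.012$ |

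With these gains, no flock stable LTI redesign can raise the predicted signal velocity by as much as 9%. Periodic control can raise it by about two thirds.

## 7. Conclusion

For equal front and rear gains, the speed limit contained in the stability condition of [1] applies to every flock stable admissible LTI controller. Periodic controllers exceed it. They approach the limit for all admissible causal controllers, both in the peak lag and in the total absolute error.

The periodic construction shows what the gain bounds permit, and we do not propose it as a practical design. It uses synchronized clocks, known friction and an exactly tuned $\theta$, and we have not analyzed noise. Its constants are not uniform as $c\to c_*$, and the version that minimizes $E$ has velocities that grow with $N$. For LTI controllers, we have proved sharpness only for the peak lag with $f=r$.

## References

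[1] I. Herman, D. Martinec, J. J. P. Veerman, Transients of platoons with asymmetric and different Laplacians, arXiv:1504.06075.

[2] C. E. Cantos, J. J. P. Veerman, D. K. Hammond, Signal velocity in oscillator arrays, arXiv:1307.7143.

[3] C. E. Cantos, J. J. P. Veerman, Transients in the synchronization of oscillator arrays, arXiv:1308.4919.

[4] R. H. Middleton, J. H. Braslavsky, String instability in classes of linear time invariant formation control with limited communication range, IEEE Trans. Automat. Control 55 (2010) 1519–1530.

[5] P. Seiler, A. Pant, K. Hedrick, Disturbance propagation in vehicle strings, IEEE Trans. Automat. Control 49 (2004) 1835–1842.

[6] I. Herman, S. Knorn, A. Ahlén, Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling, arXiv:1604.00868.

[7] R. Pates, Exploiting heterogeneity in the decentralised control of platoons, arXiv:2406.07271.

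[8] E. H. Lieb, D. W. Robinson, The finite group velocity of quantum spin systems, Comm. Math. Phys. 28 (1972) 251–257.

[9] W. van Saarloos, Front propagation into unstable states, Phys. Rep. 386 (2003) 29–222.

[10] P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, IEEE Trans. Automat. Control 30 (1985) 1088–1096.

[11] H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control 6 (1968) 131–147.

[12] B. D. O. Anderson, J. B. Moore, Time-varying feedback laws for decentralized control, IEEE Trans. Automat. Control 26 (1981) 1133–1139.

[13] H. Berestycki, O. Diekmann, C. J. Nagelkerke, P. A. Zegeling, Can a species keep pace with a shifting climate?, Bull. Math. Biol. 71 (2009) 399–429.
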